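\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bZ}{\mathbb{Z}}
\allowdisplaybreaks

\title{Short Uploads to an Oblivious Server: The Download Cost of Integer Sums and a Dichotomy for Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure aggregation with an oblivious server, $K$ users upload encrypted inputs to a server that must learn nothing, and decode an aggregate from its reply. For a sum over a finite field, one symbol in each direction is enough. We ask which other aggregates can be compressed in this way. Each user encodes one $m$-ary input into one $q$-ary message, correctness and security are perfect, and the users and the server may hold arbitrarily long correlated keys. For the sum over the integers, we show that the minimum download is $K\log_2\frac{q}{q-m+1}$ bits, up to an additive $O(\log Kq)$. Thus, for fixed $m$, the customary $\log_2K$ guard bits against overflow are asymptotically all necessary if the download is to be $K^{o(1)}$. We then classify all symmetric functions, for fixed $m,q$ and large $K$. Either the function is determined by a sum in an abelian group of order at most $q$, and $2\log_2q$ bits of download suffice, or the download must be linear in $K$. Finally, for the sum of bits, $\Omega(\log K)$ upload bits remain necessary for a download of $K^{o(1)}$ even if constant error and $K^{o(1)}$ bits of leakage are allowed.
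\end{abstract}

\section{Introduction}
Secure aggregation \cite{Bonawitz,ZhaoSun} lets distributed users add up their inputs without exposing them. Sun \cite{Sun} observed that the sum itself can be revealing when the inputs are small integers, and proposed to make the server oblivious: it learns nothing, and only the users decode. His protocol works over a finite field. User $k$ uploads $X_k=W_k+N_k$ with a uniform pad $N_k$, the server returns $\sum_kX_k$, and the users subtract $\sum_kN_k$. He proved that this is optimal for uniform field elements, and raised the broader question of the limits of oblivious helpers in computation tasks.

The server in this protocol compresses $K$ messages into one without being able to read them. It can do so because the pads and the aggregate live in the same finite group. Most aggregates of interest have no such structure. Votes, counts and quantized gradients are added over the integers, and robust rules use majorities, medians or maxima. For the integer sum of inputs from $\{0,\dots,m-1\}$, the standard remedy is a modulus larger than $K(m-1)$ \cite{CMT,Bonawitz}. This adds about $\log K$ guard bits to every uploaded symbol. With a million users, a one-bit input becomes a twenty-bit message. At the other extreme, the users can pad modulo $m$ and the server can forward everything, but then nothing is aggregated.

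Can a better design keep both the upload and the download short? The question is not settled by counting, because the decoder may know every key, the keys may be correlated in any way, and the server may apply any nonlinear map. We answer it when each user encodes a single input into one of $q$ messages, with zero error and perfect security. For the integer sum, we find the tradeoff between upload and download up to a logarithmic additive term (Theorem \ref{thm:sum}). In the example above, cutting the upload to $8$ bits raises the download from $20$ bits to more than $5600$. For symmetric functions in general, with bounded alphabets and many users, we show that a sublinear download is possible only when the function can be computed from a modular sum (Theorem \ref{thm:dich}). In this sense Sun's protocol, run over a finite abelian group, already covers every symmetric aggregate that an oblivious server can compress. Weaker bounds for the sum of bits persist under error and leakage, and for long input blocks when the encoding keys are independent (Theorem \ref{thm:robust}).

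The closest earlier results concern private simultaneous messages (PSM) \cite{FKN}, where a referee without keys sees all messages and learns the function value. Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP} recently proved that OR and majority need $(1-o(1))K\log K$ bits of total upload in that model, and that MOD$_p$ needs $\Omega(K\log p)$ bits for $p\le K$. Holmgren and Wu \cite{HW} independently proved a superlinear bound for OR. These functions are central for us too, but the bounds do not transfer. With an oblivious server, one upload bit per input bit is always feasible, and the cost appears in the download, which has no counterpart in PSM.

We also use several known ideas. Our rank argument extends the linear algebra bounds on Sperner capacity \cite{CFGLS,Blokhuis,Alon} from product sets to arbitrary message supports, by means of standard monomials (see, e.g., \cite{ARS}). Our entropy argument averages over coordinates as in parallel repetition \cite{Raz}. User security is obtained with the masked table of \cite{FKN}.

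\section{Problem Statement}\label{sec:model}
There are $K\ge2$ users, and User $k\in[K]\triangleq\{1,\dots,K\}$ has an input $W_k\in\cW\triangleq\{0,\dots,m-1\}$, where $m\ge2$. Every user wants $f(W)$, where $W=(W_1,\dots,W_K)$. Unless stated otherwise, $W$ is uniform. Logarithms are to base $2$, and a set subscript denotes a subvector.

User $k$ holds a key $Z_k$, and the server holds a key $Z_0$ (a variant considered in \cite{Sun}). The tuple $Z=(Z_0,\dots,Z_K)$ is any finite random variable independent of $W$, and it includes all private randomness. User $k$ uploads
\begin{equation}
X_k=\Phi_k(W_k)\in\{0,\dots,q-1\},
\end{equation}
where $q\ge2$ is any integer and the map $\Phi_k$, called the \emph{codebook}, is determined by $Z_k$. The server returns to User $k$ a function $Y_k$ of $(X,Z_0)$, where $X=(X_1,\dots,X_K)$. Each $Y_k$ takes at most $2^D$ values. So the upload is $\log q$ bits and the download is $D$ bits. As in \cite{Sun}, we require for all $k$
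\begin{align}
&\text{[Correctness]} && H(f(W)\mid Y_k,W_k,Z_k)=0,\label{corr}\\
&\text{[Server Security]} && I(W;X,Z_0)=0,\label{ssec}\\
&\text{[User Security]} && I(W;Y_k\mid f(W),W_k,Z_k)=0.\label{usec}
\end{align}
Since $W$ has full support, (\ref{corr}) means that decoding succeeds for every input, and (\ref{ssec}) means that $(X,Z_0)$ has the same law for every input. Let $D^*(f,q)$ be the least achievable $D$, or $\infty$ if there is no scheme.

The function $f$ is \emph{symmetric} if it is invariant under permutations of the users. It is \emph{$q$-modular} if there are an abelian group $G$ with $|G|\le q$, a map $\gamma:\cW\to G$ and a function $\psi$ such that
\begin{equation}
f(w)=\psi\big(\gamma(w_1)+\dots+\gamma(w_K)\big)\quad\text{for all }w\in\cW^K.
\end{equation}

\section{Results}
We begin with the sum over the integers.

\begin{theorem}\label{thm:sum}
Let $f(W)=W_1+\dots+W_K\in\bZ$. For all $K\ge2$ and $q\ge m\ge2$,
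\begin{equation}
K\log\frac{q}{q-m+1}-\log q\ \le\ D^*(f,q)\ \le\ K\log\frac{q}{q-m+1}+2\log(Kq).
\end{equation}
\end{theorem}

To see where the formula comes from, picture each message as a point on a cycle of length $q$. If the server can name, for every user, $m-1$ consecutive points that the message avoids, then the cycles can be cut open there and addition no longer wraps around. A fixed choice of cuts works for a fraction $(\frac{q-m+1}{q})^K$ of the message tuples, and the server must say which choice it used. The converse shows that no other design does essentially better.

In particular $D+\log q\ge K(m-1)/q$. For fixed $m$, a download of $K^{o(1)}$ bits therefore needs an upload of $(1-o(1))\log K$ bits. In the other direction, a single guard bit ($q=2m$) brings the leading term below $K$ bits, however large $m$ is.

The second result covers every symmetric function.

\begin{theorem}\label{thm:dich}
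If $f$ is $q$-modular, then $D^*(f,q)\le2\log q$. If $f$ is symmetric and not $q$-modular, then the following hold.
\begin{enumerate}
\item[(a)] For binary inputs and all $K,q\ge2$,
\begin{equation}\label{eq:binary}
D^*(f,q)\ge\frac{K}{1280\,q^5\log q}-5\log q-\log(K+1).
\end{equation}
\item[(b)] For general $m$, $D^*(f,q)\ge cK$ whenever $K\ge K_0$, where $c>0$ and $K_0$ depend only on $m$ and $q$.
\end{enumerate}
\end{theorem}

For example, the sum of $K$ bits modulo $5$ has constant download when $q=5$ and linear download when $q=4$. The majority, the median and the maximum have linear download for every fixed $q$.

The last result relaxes the model in two ways.

\begin{theorem}\label{thm:robust}
\begin{enumerate}
\item[(a)] Let the inputs be uniform bits. If some user decodes their integer sum with probability at least $1-\epsilon$, and $I(W;X,Z_0)\le\lambda$, then
\begin{equation}
D+2\lambda+2\log K\ge\frac{(1-\epsilon)^4(K-1)}{256\,q^4\log q}.
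\end{equation}
\item[(b)] Let each input lie in $\{0,1\}^L$ and be encoded jointly into one of $q^L$ messages, and let $f$ be the sum in $\bZ^L$. If (\ref{corr}) and (\ref{ssec}) hold and $Z_0,\Phi_1,\dots,\Phi_K$ are independent, then $D/L\ge(K-1)/(2q^2)$ for every $L$.
\end{enumerate}
\end{theorem}

Part (b) restricts only the codebooks and the server's key. The keys used for decoding may still be correlated, as they are in \cite{Sun}. None of our converse proofs uses user security.

\section{Proof of Theorem \ref{thm:sum}}
\subsection{Converse}
We first remove the dependence of the decoder on its own input. This step applies to any $f$. Let $Y=(Y_K,X_K)$, a function of $(X,Z_0)$ with at most $q2^D$ values. Then
\begin{equation}\label{eq:det}
\text{under any fixed key, two inputs that give the same $Y$ give the same value of $f$.}
\end{equation}
Indeed, let $w,w'$ be two such inputs. Replacing $w'_K$ by $w_K$ changes no message. It therefore does not change the view of User 1, nor the value $f(w')$. After this replacement, User $K$ has the same view for both inputs, and (\ref{eq:det}) follows from (\ref{corr}).

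The core of the converse is the next lemma. Write $\Phi(w)=(\Phi_k(w_k))_k$.

\begin{lemma}\label{lem:rank}
Let $\Phi_1,\dots,\Phi_n$ be jointly distributed injections from $\cW$ to $\{0,\dots,q-1\}$. Suppose that $\Phi(w)$ has the same support $\Omega$ for every $w\in\cW^n$. Let $g$ be a function on $\Omega$ such that $g(\Phi(w))\ne g(\Phi(0))$ for every realization of $\Phi$ and every $w\neq0$. Then $g$ takes at least $\big(\frac{q}{q-m+1}\big)^n$ values.
\end{lemma}

\begin{proof}
Fix a value $y$ and let $\Omega_y=g^{-1}(y)$. It suffices to show that $|\Omega_y|\le(\frac{q-m+1}{q})^n|\Omega|$. We regard messages as real numbers.

\emph{Independent vectors.} For each $x\in\Omega_y$, pick a realization with $\Phi(0)=x$, and put
\[
c_k(a)=\prod_{b\in\cW\setminus\{a\}}\big(\Phi_k(a)-\Phi_k(b)\big)^{-1}\neq0 .
\]
Define $v_x\in\mathbb{R}^\Omega$ to be $\prod_kc_k(w_k)$ at the point $\Phi(w)$, for each $w\in\cW^n$, and zero elsewhere. The only one of these points in $\Omega_y$ is $x$. Hence the vectors $v_x$, $x\in\Omega_y$, are linearly independent.

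By Lagrange interpolation, $\sum_ac_k(a)\Phi_k(a)^i=0$ for $0\le i\le m-2$. The inner product of $v_x$ with a monomial $\xi_1^{\nu_1}\cdots\xi_n^{\nu_n}$, viewed as a function of $\xi\in\Omega$, is $\prod_k\sum_ac_k(a)\Phi_k(a)^{\nu_k}$. So $v_x$ is orthogonal to every monomial that has some exponent at most $m-2$.

\emph{A monomial basis.} List all monomials in graded lexicographic order. Discard each one that agrees on $\Omega$ with a linear combination of earlier ones, and let $\cE$ be the set of exponent vectors that remain. These monomials form a basis of $\mathbb{R}^\Omega$, so $|\cE|=|\Omega|$. Every multiple of a discarded monomial is discarded, so $\cE$ is closed under decreasing a coordinate. Each $\xi_k^q$ is discarded, because $\prod_{i=0}^{q-1}(\xi_k-i)$ vanishes on $\Omega$. Thus $\cE\subseteq\{0,\dots,q-1\}^n$.

\emph{Counting.} Let $\cE_j=\{\nu\in\cE:\nu_1,\dots,\nu_j\ge m-1\}$, with $\cE_0=\cE$. The vectors $v_x$ are orthogonal to the $|\Omega|-|\cE_n|$ independent monomials indexed by $\cE\setminus\cE_n$. Hence $|\Omega_y|\le|\cE_n|$. Every nonempty line of $\cE_{j-1}$ in direction $j$ has the form $\{0,\dots,\ell-1\}$ with $\ell\le q$. The fraction of it that lies in $\cE_j$ is $\max\{0,\ell-m+1\}/\ell\le(q-m+1)/q$. Multiplying over $j\in[n]$ completes the proof.
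\end{proof}

Now condition on one value of $Z_0$. By (\ref{ssec}), $X$ still has the same support for every input. By (\ref{eq:det}), the codebooks are injective, since changing one input changes the sum. Only the zero input has sum zero, so (\ref{eq:det}) also shows that $g=Y$ satisfies the hypothesis of Lemma \ref{lem:rank} with $n=K$. Therefore $q2^D\ge(\frac{q}{q-m+1})^K$, which is the lower bound.

\medskip
\emph{Remark:} Suppose that each user has $L$ inputs and encodes them symbol by symbol, while the keys and the server act jointly on all coordinates. Lemma \ref{lem:rank} then applies with $n=KL$, and $Y$ has at most $q^L2^D$ values. So the same lower bound holds for $D/L$, for every $L$.

\subsection{Achievability}\label{sec:ach}
Put $r=q-m+1$, $M=K(m-1)+1$ and $J=\lceil(q/r)^KK\ln q\rceil$. Choose $J$ independent uniform translates of the cube $\{0,\dots,r-1\}^K$ in $\bZ_q^K$. The expected number of uncovered points is $q^K(1-(r/q)^K)^J<1$. So we can fix public shifts $s^{(j)}$, $j\in\bZ_J$, whose translates cover $\bZ_q^K$.

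Let $N=(N_1,\dots,N_K)$ be uniform on $\bZ_q^K$. User $k$ uploads $X_k=W_k+N_k\bmod q$. The server finds the first $j$ such that
\[
u_k\triangleq(X_k-s_k^{(j)})\bmod q\ \in\{0,\dots,r-1\}\quad\text{for all }k,
\]
and computes the integer $u=\sum_ku_k$. The integer $u_k-W_k$ is congruent to $N_k-s_k^{(j)}$ modulo $q$, and it lies in $\{-(m-1),\dots,r-1\}$. This interval has exactly $q$ elements. So $u_k-W_k$ is the unique representative of $N_k-s_k^{(j)}$ in it. Let $d_j(N)$ be the sum of these representatives over $k$, which is defined for every $j\in\bZ_J$. Then
\begin{equation}\label{eq:decode}
f(W)=u-d_j(N).
\end{equation}

It remains to hide $j$ and $u$ from the users. Let $\tau\in\bZ_J$ and $\mu\in\bZ_M^J$ be uniform and independent of each other and of $N$. Define a table $B\in\bZ_M^J$ by $B_{i+\tau}=\mu_i+d_i(N)$ for $i\in\bZ_J$, and set
\begin{equation}\label{eq:table}
Z_0=(\tau,\mu),\qquad Z_k=(N_k,B),\qquad Y_k=(j+\tau,\ u+\mu_j)\in\bZ_J\times\bZ_M .
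\end{equation}
A user subtracts $B_{j+\tau}$ from the second component and obtains $f(W)\bmod M$, which determines $f(W)$. Server security holds because $(X,\tau,\mu)$ is uniform for every input. For user security, note that $(B,\tau)$ is uniform given $(W,N)$, and hence so is $(B,j+\tau)$. The second component of $Y_k$ is a function of this pair and $f(W)$, which gives (\ref{usec}). Finally $J\le Kq(q/r)^K$ and $M\le Kq$, so $D=\log(JM)$ meets the upper bound.

\section{Proof of Theorem \ref{thm:dich}}
\subsection{Converse}\label{sec:dich}
Lemma \ref{lem:rank} needs an isolated input, which a function such as the sum modulo $5$ does not have. We therefore need a second argument. The idea is to reveal the codebooks of a small group of users and to study the histogram $T$ of their inputs. Security and a short download force the conditional law of $T$ to be nearly invariant under shifts. Correctness forces $T$ to be locally determined by one further message, which has only $q$ values.

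We use the following setting. There are $n$ active users. Their input $W\in\cW^n$ need not be uniform, but it is independent of $Z$. The codebooks and some side information $C$ are functions of $Z$, and $X=\Phi(W)$. A \emph{digest} $\hat Y$ is a function of $(X,C)$ with at most $2^\Delta$ values. Finally,
\begin{equation}\label{eq:lambda}
H(W\mid X,C)\ge n\log m-\lambda .
\end{equation}
Let $e_a$, $a\in\cW$, be the unit vectors of $\bZ^m$. For $\cA\subseteq[n]$ and $k\in\cA$, put
\begin{equation}\label{eq:TV}
\cB=\cA\setminus\{k\},\qquad T=\sum_{i\in\cB}e_{W_i},\qquad V=(C,\Phi_\cB,X_{\cA^c},\hat Y).
\end{equation}
We write $\|\cdot\|$ for total variation distance, i.e., half the $\ell_1$ distance.

\begin{lemma}\label{lem:shift}
Suppose that for every $\cA$ and $k\in\cA$ there are distinct $a,b\in\cW$ with $\|P_{V,T+e_a}-P_{V,T+e_b}\|\ge\theta$. Then
\begin{equation}
\Delta+2\lambda+m\log(n+1)\ge\frac{\theta^4n}{8m^5\log q}.
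\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\theta^2/m^2$ and $\ell=\lfloor\eta n/(4m\log q)\rfloor\le n/2$. If $\ell=0$, the right side is less than $1$ and there is nothing to prove. Otherwise consider the pairs $(\cA,k)$ with $|\cA|=\ell$. Let $T_\cA=T+e_{W_k}$ be the histogram of $W_\cA$, and put
\[
\delta_1=\log m-H(W_k\mid V,T),\qquad\delta_2=\log m-H(W_k\mid V,T_\cA).
\]

First fix $\cB$. The pair $(V,T)$ is a function of $(X,C,\Phi_\cB,W_\cB)$, and $H(\Phi_\cB)\le\ell m\log q$. Hence by (\ref{eq:lambda}),
\[
\sum_{k\notin\cB}H(W_k\mid V,T)\ge H(W_{\cB^c}\mid X,C,\Phi_\cB,W_\cB)\ge|\cB^c|\log m-\lambda-\ell m\log q.
\]
As $|\cB^c|\ge n/2\ge\ell$, the average of $\delta_1$ is at most $\lambda/\ell+\eta/2$.

Next fix $\cA$. The variable $V$ is a function of $(Z,W_{\cA^c},\hat Y)$. Also $H(W_\cA\mid W_{\cA^c},Z)\ge\ell\log m-\lambda$, by (\ref{eq:lambda}) and the independence of $W$ and $Z$. Hence
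\[
\sum_{k\in\cA}H(W_k\mid V,T_\cA)\ge H(W_\cA\mid Z,W_{\cA^c},\hat Y,T_\cA)\ge\ell\log m-\lambda-\Delta-(m-1)\log(n+1).
\]
Averaging over all pairs, we find one with
\begin{equation}\label{eq:avg}
\delta_1+\delta_2\le\frac\eta2+\frac{\Delta+2\lambda+(m-1)\log(n+1)}{\ell}.
\end{equation}

Let $U$ be the uniform law on $\cW$. Pinsker's inequality gives
\[
\|P_{W_k,V,T}-U\times P_{V,T}\|\le\sqrt{\delta_1/2},\qquad\|P_{W_k,V,T_\cA}-U\times P_{V,T_\cA}\|\le\sqrt{\delta_2/2}.
\]
Apply the bijection $(a,v,t)\mapsto(a,v,t+e_a)$ to both laws in the first inequality. It turns $P_{W_k,V,T}$ into $P_{W_k,V,T_\cA}$, so the triangle inequality yields
\[
\frac1m\sum_{a\in\cW}\|P_{V,T+e_a}-P_{V,T_\cA}\|\le\sqrt{\delta_1+\delta_2}.
\]
By hypothesis the left side is at least $\theta/m$, so $\delta_1+\delta_2\ge\eta$. Now (\ref{eq:avg}) gives
\[
\Delta+2\lambda+(m-1)\log(n+1)\ge\frac{\eta\ell}2\ge\frac{\eta^2n}{8m\log q}-\frac12,
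\]
and the lemma follows.
\end{proof}

Correctness enters through the next lemma.

\begin{lemma}\label{lem:paste}
Let $h$ be a function of the input histogram. Suppose that, under any fixed key, any two inputs in $\cW^n$ with the same digest have the same value of $h$. If $t$ and $t'$ are both possible values of $T$ given one value of $(V,X_k)$, then $h(s+t'-t)=h(s)$ for the histogram $s$ of some input in the support of $W$.
\end{lemma}

\begin{proof}
Let $(z,w)$ and $(z',w')$ be realizations with this value of $(V,X_k)$, and with $T=t$ and $T=t'$ respectively. They agree on $C$, $\Phi_\cB$, $X_{\cB^c}$ and $\hat Y$. Under the key $z$, the input $(w'_\cB,w_{\cB^c})$ produces the same $(X,C)$ as the realization $(z',w')$. So under $z$ it has the same digest as $w$. Take $s$ to be the histogram of $w$.
\end{proof}

For binary inputs we identify a histogram with its number of ones. The distance in Lemma \ref{lem:shift} is then $\|P_{V,T}-P_{V,T+1}\|$. We will use the following fact about a finitely supported law $P$ on $\bZ$. On each maximal run of consecutive points of its support, $P$ rises from zero to its largest value and returns to zero. Therefore
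\begin{equation}\label{eq:runs}
\frac12\sum_t|P(t)-P(t-1)|\ \ge\ \sum_{\text{runs }R}\ \max_{t\in R}P(t).
\end{equation}

\medskip
\emph{Proof of (a):} Take any scheme satisfying (\ref{corr}) and (\ref{ssec}), and write $f(w)=F(\sum_kw_k)$. Since $f$ is not $q$-modular, $F$ has no period $p\le q$ on $\{0,\dots,K\}$. We may assume $K\ge1280q^5$, as (\ref{eq:binary}) is trivial otherwise. Put $\alpha=\lceil K/4\rceil$, $\beta=\lfloor K/2\rfloor-q$ and
\[
h(s)=\big(F(s),F(s+1),\dots,F(s+2q)\big).
\]

\emph{Case 1: some $s_0\in[\alpha,\beta]$ has $h(s_0+j)\ne h(s_0)$ for all $j\in[q]$.} Let $n=2s_0\ge K/2$ users be active, with $W$ uniform over the vectors with $s_0$ ones. Call $2q$ further users auxiliary, and fix the remaining inputs to $0$. Let $C$ consist of $Z_0$, the messages of the fixed users, and the codebooks of the auxiliary users. These codebooks have entropy at most $4q\log q$, and the rest of $(X,C)$ is independent of $W$ by (\ref{ssec}). Also $H(W)\ge n-\log(n+1)$. So (\ref{eq:lambda}) holds with $\lambda=\log(K+1)+4q\log q$.

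For $i=0,\dots,2q$, compute the value that $Y$ takes when exactly the first $i$ auxiliary inputs are $1$. Let $\hat Y$ be the list of these values, so that $\Delta=(2q+1)(D+\log q)$. By (\ref{eq:det}), Lemma \ref{lem:paste} applies to $h$. It shows that two distinct values of $T$ that are possible given $(V,X_k)$ differ by more than $q$. As $X_k$ has $q$ values, the support of $T$ given $V$ contains no $q+1$ consecutive integers. Thus every run has length at most $q$, and (\ref{eq:runs}) allows $\theta=1/q$. Lemma \ref{lem:shift} now gives
\[
(2q+1)(D+\log q)+8q\log q+4\log(K+1)\ge\frac{K}{512\,q^4\log q}.
\]
Dividing by $2q+1$, which lies between $5$ and $5q/2$, proves (\ref{eq:binary}).

\emph{Case 2: every $s\in[\alpha,\beta]$ has some $j(s)\in[q]$ with $h(s+j(s))=h(s)$.} Let $p=j(\alpha)$. We claim that
\begin{equation}\label{eq:period}
F(i+p)=F(i)\quad\text{for }\alpha\le i\le\beta .
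\end{equation}
This holds by definition for $i\le\alpha+2q$. For larger $i$, let $j=j(i-q)$, so that $F(u+j)=F(u)$ whenever $|u-i|\le q$. Then $F(i)=F(i-j)=F(i-j+p)=F(i+p)$, where the middle step is the induction hypothesis. This proves (\ref{eq:period}).

As $p$ is not a period of $F$, the equality in (\ref{eq:period}) fails for some $i\in[0,K-p]$ outside $[\alpha,\beta]$. Let $n=\beta-\alpha\ge K/4-q-2$. We choose a base input and $n$ free users as follows.
\begin{itemize}
\item If it fails below $\alpha$, take the largest such $i$. Then $F(i+jp)=F(i+p)\ne F(i)$ for $1\le j\le n/p$. Take a base input with $i$ ones, and free $n$ of its zeros.
\item Otherwise take the smallest such $i>\beta$. Then $F(i+p-jp)=F(i)\ne F(i+p)$ for $1\le j\le n/p$. Take a base input with $i+p$ ones, and free $n$ of its ones.
\end{itemize}
Either way, flipping a nonempty set of free inputs changes $f$ or changes the sum modulo $p$.

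Let each free user also upload its input plus a fresh uniform pad modulo $p$, and append the sum of these uploads modulo $p$ to $Y$. The messages now have $qp$ values and still satisfy (\ref{ssec}). Under every key, the extended $Y$ separates the base input from all other assignments of the free inputs. In particular the extended codebooks are injective. Condition on $Z_0$ and on the messages of the users that are not free, and relabel the base input as $0$. Lemma \ref{lem:rank} gives
\[
D+\log(qp)\ge n\log\frac{qp}{qp-1}\ge\frac n{q^2}\ge\frac K{4q^2}-1,
\]
which implies (\ref{eq:binary}).

\medskip
\emph{Proof of (b):} Suppose that a scheme for a symmetric $f$ has $D<cK$, where $c$ is small and $K$ is large in terms of $m$ and $q$. We show that $f$ is $q$-modular. Write $f(w)=F(s)$, where $s$ is the histogram of $w$, and let $Q=q!$.

First we show that $F(s)$ depends only on
\[
\sigma(s)=(s_1,\dots,s_{m-1})\bmod Q\ \in\ \Gamma\triangleq\bZ_Q^{m-1}.
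\]
Let $a\ne b$ and $s_a+s_b\ge K/m$. Fix the inputs of the users who hold neither $a$ nor $b$, and treat their messages as part of $Z_0$. Letting the others choose between $a$ and $b$ gives a binary scheme with at least $K/m$ users that satisfies (\ref{corr}) and (\ref{ssec}). By the proof of (a), its function has a period at most $q$. So moving $Q$ users between the values $a$ and $b$ does not change $F$.

Given any $s$, choose $a$ with $s_a\ge K/m$. Move users in batches of $Q$ from every other value to $a$ for as long as possible. Then, if $a\ne0$, do the same from $a$ to $0$. Each move preserves $F$, and the final histogram depends only on $\sigma(s)$.

Thus $F=\psi\circ\sigma$ for a function $\psi$ on $\Gamma$. Let $\Lambda$ be the group of translations that leave $\psi$ invariant, and let $G=\Gamma/\Lambda$. Then $f$ is a function of a sum in $G$, where $\gamma(a)$ is the class of $\sigma(e_a)$. It remains to rule out $|G|>q$.

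Take $n_0=(m-1)(Q-1)$ auxiliary users, whose inputs can realize every element of $\Gamma$. Let the other $n=K-n_0$ users be active, with uniform inputs. Let $C$ consist of $Z_0$ and the auxiliary codebooks, so that (\ref{eq:lambda}) holds with $\lambda=n_0m\log q$. Let $\hat Y$ list the values of $Y$ for one auxiliary input per element of $\Gamma$, so that $\Delta=|\Gamma|(D+\log q)$.

If $s$ is the active histogram, then by (\ref{eq:det}) the digest and the key determine the whole function $\psi(\sigma(s)+\cdot)$. Hence they determine the class of $\sigma(s)$ in $G$. By Lemma \ref{lem:paste}, the class of $\sigma(T)$ is a function of $(V,X_k)$. Its law $P_v$ given $V=v$ therefore has at most $q$ atoms.

If $|G|>q$, then $P_v$ is at least $1/q$ at one point and zero at another. Join these points by a shortest path whose steps are the generators $\gamma(1),\dots,\gamma(m-1)$. This shows that
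\[
\sum_{a=1}^{m-1}\sum_{x\in G}|P_v(x+\gamma(a))-P_v(x)|\ge1/q .
\]
Averaging over $v$, some $a\ne0$ has $\|P_{V,T+e_a}-P_{V,T+e_0}\|\ge1/(2mq)$. Lemma \ref{lem:shift} gives $D\ge c'K-O(\log K)$, where $c'>0$ and the implied constant depend only on $m$ and $q$. For $c<c'$ and large $K$, this is a contradiction.

\subsection{Achievability}
Let $f$ be $q$-modular. It takes $M\le q$ values, which we identify with $\bZ_M$. User $k$ uploads $X_k=\gamma(W_k)+N_k$, where $N$ is uniform on $G^K$, and the server computes $j=\sum_kX_k$. Then (\ref{eq:decode}) holds in $\bZ_M$ with $u=0$ and $d_j(N)=-\psi(j-\sum_kN_k)$. Label the elements of $G$ by $\bZ_J$ with $J=|G|$, and use the keys and replies in (\ref{eq:table}). The verification in Section \ref{sec:ach} is unchanged, and $D=\log(JM)\le2\log q$.

\section{Proof of Theorem \ref{thm:robust}}
Let User $K$ be the decoding user. We use the setting of Section \ref{sec:dich} with $n=K-1$ active users. Include $W_K$ in $Z$, and put $C=(Z_0,X_K)$ and $\hat Y=Y_K$, so that $\Delta=D$. The decoder provides an estimate $d(\hat Y,Z)$ of the sum of the active inputs.

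\medskip
\emph{Proof of (a):} The leakage bound gives (\ref{eq:lambda}). Fix $\cA$ and $k$. We guess $T$ from $(V,X_k)$ as follows. Draw a fresh sample $(\tilde Z,\tilde W_{\cB^c})$ from the conditional law of $(Z,W_{\cB^c})$ given $(C,\Phi_\cB,X_{\cB^c})$, and output
\[
d(\hat Y,\tilde Z)-\sum_{i\in\cB^c}\tilde W_i .
\]
The input $W_\cB$ is independent of $(Z,W_{\cB^c})$, and $\hat Y$ is a function of $(C,\Phi_\cB,X_{\cB^c},W_\cB)$. So $(\tilde Z,\tilde W_{\cB^c},W_\cB,\hat Y)$ has the same law as $(Z,W_{\cB^c},W_\cB,\hat Y)$, and the guess is right with probability at least $1-\epsilon$. Since $X_k$ has $q$ values,
\[
\sum_v\max_tP_{V,T}(v,t)\ge\frac1q\sum_{v,x}\max_tP_{V,X_k,T}(v,x,t)\ge\frac{1-\epsilon}q .
\]
By (\ref{eq:runs}), Lemma \ref{lem:shift} applies with $m=2$ and $\theta=(1-\epsilon)/q$, which gives the bound.

\medskip
\emph{Proof of (b):} Take $\cA=[n]$ in (\ref{eq:TV}), and let $S=\sum_{i\in\cB}W_i\in\bZ^L$. Lemma \ref{lem:paste}, with $h$ the vector sum, shows that $S$ is a function of $(V,X_k)$. Hence $H(S\mid V)\le L\log q$.

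The pair $(V,S)$ is a function of $(C,\Phi_\cB,W_\cB,X_k)$. By (\ref{ssec}) and the independence assumption, it is independent of $W_k$. Therefore, with $i$ indexing coordinates,
\[
I(W_k;V,S+W_k)=H(S+W_k\mid V)-H(S\mid V)\ge\sum_{i=1}^L\big[H(S_i+W_{k,i}\mid V,S_{<i})-H(S_i\mid V,S_{<i})\big].
\]
For a fixed value of $(V,S_{<i})$, let $P$ be the law of $S_i$ and $P'$ its shift by one. The corresponding entropy difference is the average relative entropy of $P$ and $P'$ with respect to $(P+P')/2$. By Pinsker's inequality and (\ref{eq:runs}), it is at least
\[
\tfrac12\|P-P'\|^2\ge\tfrac12\max_tP(t)^2\ge\tfrac12\,2^{-2H(P)} .
\]
By convexity, $I(W_k;V,S+W_k)\ge\frac L2\,2^{-2H(S\mid V)/L}\ge L/(2q^2)$. Finally, $(V,S+W_k)$ is a function of $(\hat Y,Z)$, and the inputs are independent, so
\[
\frac{nL}{2q^2}\le\sum_{k=1}^nI(W_k;\hat Y,Z)\le I(W_{[n]};\hat Y\mid Z)\le D .
\]

\section{Discussion}
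We close with the scope of these results and the questions they leave open.

\textbf{Keys:} The converses allow keys of any size. Our schemes use the server key only for user security. The table in (\ref{eq:table}) has polynomial size when $D=O(\log K)$, but in general its size is exponential in $D$. We have not optimized it. If user security is dropped, the server can send $(j,u\bmod M)$ directly, and each user needs only the $K$ pads.

\textbf{Leakage:} Theorem \ref{thm:robust}(a) shows that $(\frac14-o(1))\log K$ upload bits are needed when $D$ and $\lambda$ are $K^{o(1)}$ and $\epsilon<1$ is fixed. The constant cannot exceed $\frac12$. To see this, add over the integers independent pads with $\Pr[N_k=i]=\frac2q\sin^2\frac{\pi(i+1)}q$ for $0\le i\le q-2$, the profile familiar from \cite{KORW}. The server returns $\sum_kX_k\bmod(K+1)$. If $\rho$ is the posterior probability that $W_k=1$ given $X_k$, then
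\[
I(W_k;X_k)\le\mathbb{E}(1-2\rho)^2\le2-2\,\mathbb{E}\sqrt{4\rho(1-\rho)}=2-2\cos(\pi/q).
\]
The total leakage is at most $\pi^2K/q^2$, which vanishes when $q/\sqrt K\to\infty$. So perfect security costs asymptotically at least twice as many upload bits as vanishing leakage. The exact constant for the latter is open.

\textbf{Long Blocks:} For inputs of length $L$, our converses cover symbol-by-symbol encoders for every $L$, and independent codebooks for every $L$. They also cover arbitrary schemes for fixed $L$ and large $K$, by applying Theorem \ref{thm:dich}(b) to the vector alphabet. They do not cover joint encoding with correlated codebooks when $L\to\infty$ for fixed $K$, and we make no claim about that regime.

\textbf{Beyond Symmetric Functions:} Without symmetry there are further examples. An ordered product in a nonabelian group can be computed with constant upload and download, using telescoping pads as in \cite{FKN}. It would be interesting to know whether every function that an oblivious server can compress from bounded uploads has a comparable algebraic description.

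\end{document}
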